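# The Information Lattice of a Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The variables of a Bayesian network generate a lattice in which the join of two variables is their pair and the meet is their Gács–Körner common part. We study the laws that hold for all finite-valued distributions over a given finite acyclic graph, with deterministic nodes and zero probabilities allowed and with no bound on the number of states. The lattice defined by these laws is always join-semidistributive. Conditional independence between its elements has a complete finite separation criterion, and deciding it is PSPACE-complete.

## 1 Introduction

A Bayesian network is usually asked questions about sets of its variables. In this paper we also allow questions about the information that variables have in common. Random variables ordered by functional dependence form a lattice (Shannon, 1953), whose meet is the common part of Gács & Körner (1973). This meet appears as soon as zero probabilities are admitted. From $(A\perp X\mid Y)$ and $(A\perp Y\mid X)$ one cannot then infer that $A$ is independent of $X\vee Y$, but one can infer $(A\perp X\vee Y\mid X\wedge Y)$; see Boege (2025) for the history. Such statements are outside the language of d-separation.

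The manuscript *A Lattice Approach to Bayesian Networks*, cited below as LABN, proposes to recast the theory of Bayesian networks as a theory of join-semidistributive lattices. It proves join-semidistributivity for a finite lattice of closed sets of nodes in a deterministic network. The meet of that lattice is intersection of sets, which need not be the common part.

Here the proposal is carried out for the true meet. To a network $G$ we attach the lattice $L(G)$ of all expressions in its variables, two expressions being identified when they are equivalent in every finite-valued distribution over $G$. This lattice can be infinite already for three nodes. We prove that it is always join-semidistributive (Theorem 10), that the conditional independences which $G$ imposes on it have a finite criterion (Theorem 13), and that deciding them is PSPACE-complete (Theorem 14). The main obstacle is that two outcomes may agree on a meet only by way of arbitrarily many intermediate outcomes.

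The closest earlier results come from three subjects. In graphical models, Geiger, Verma & Pearl (1990) settled the statements without meets. Li (2024) showed that for two networks even these are undecidable. In lattice theory, Whitman (1941) solved the word problem for free lattices and Jónsson (1961) proved them semidistributive; see Freese, Ježek & Nation (1995). Free lattices correspond to complete networks, which impose no independence. In database theory, Cosmadakis, Kanellakis & Spyratos (1986) solved the implication problem for equations between lattice expressions, again without independence assumptions. Entropy on lattices of functional dependence is studied by Harremoës (2015). Borrowed techniques are credited where they are used.

## 2 Independence and common information

Let $G$ be a finite directed acyclic graph in which each node is declared *random* or *deterministic*. Let $S$ be the set of random nodes, and assume $m=|S|\ge1$. A *distribution over $G$* is a distribution of finite-valued variables, one for each node, that factorizes according to $G$ and makes each deterministic node a function of its parents. The state spaces are arbitrary finite sets.

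Our sample spaces are countable and all their points have positive probability. The *kernel* of a variable is the relation of taking the same value. The kernel of $X\vee Y$ is the intersection of the two kernels. The kernel of $X\wedge Y$ is the transitive closure of their union, so $X\wedge Y$ is the most informative common function of $X$ and $Y$.

A *term* is built from nodes and the constant variable $0$ by $\vee$ and $\wedge$. The join of the parents of $v$ is written $pa(v)$, and is $0$ if $v$ is a root.

**Definition 1** *For terms $X,Y,Z$, the statement $(X\perp Y\mid Z)$ is* valid *if it holds in every distribution over $G$. We write $X\le Y$ if $(X\perp X\mid Y)$ is valid, that is, if $X$ is always a function of $Y$. The* information lattice *$L(G)$ is the set of terms with this order, modulo equivalence.*

**Example 2** *If $G$ is complete and all nodes are random, every distribution is allowed. Distinct elements of a free lattice are separated in some finite lattice, and every finite lattice embeds in a finite partition lattice (Pudlák & Tůma, 1980). Hence $L(G)$ is a free lattice with a zero adjoined.*

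*Next let $a,b,c$ be random roots, let $d$ be a deterministic child of $a,b$, and let $e$ be a deterministic child of $b,c$. The closed sets $\{d\}$ and $\{e\}$ are disjoint, but $d\wedge e\neq0$ because both variables may equal $b$. The statement $(a\perp b\mid d)$ is not valid. The statement $(a\perp b\mid d\wedge e)$ is valid, because $d\wedge e$ is unaffected by changes of $a$ or of $c$.*

A *model* has a sample space $\Omega=\prod_{v\in S}\Omega_v$ with a product distribution. Each node $v$ is a function of $pa(v)$ and, if it is random, of the noise coordinate $\omega_v$. A finite model gives a distribution over $G$. Conversely every distribution over $G$ arises in this way: let $\omega_v$ list an independent draw of $v$ for each value of its parents.

## 3 Canonical models

From now on a *graph* is a finite undirected multigraph whose edges are labelled by nodes of $G$. A *homomorphism* sends the ends of each $v$-edge to the ends of a $v$-edge or to a single vertex.

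A *configuration* on a graph $H$ is an element $x\in H^S$. Its $m$ entries are called *heads*. We write $\bar p$ for the configuration with all heads at the vertex $p$.

Let $\varepsilon_v$ be the relation $x_v=y_v$ if $v$ is random, and the full relation otherwise. Let $\delta_v$ consist of the identity and the pairs $(\bar p,\bar q)$ for which $pq$ is a $v$-edge. With $*$ denoting transitive closure, let $\theta_0$ be the full relation and put

$$\theta_{X\vee Y}=\theta_X\cap\theta_Y,\qquad \theta_{X\wedge Y}=(\theta_X\cup\theta_Y)^*,$$

$$\pi_v=\theta_{pa(v)}\cap\varepsilon_v,\qquad \theta_v=(\pi_v\cup\delta_v)^*.$$

The recursion terminates because $G$ is acyclic. All these relations are reflexive, symmetric and preserved by homomorphisms. We call $\theta_X\cup\theta_Y$ and $\pi_v\cup\delta_v$ *step relations*. For a step relation $R$, a *run* is a finite sequence of configurations in which consecutive members are $R$-related.

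The *canonical model* on $H$ is $H^S$ with the uniform distribution, where $v$ has kernel $\theta_v$. It is a model because $\pi_v\subseteq\theta_v$, and each term $T$ has kernel $\theta_T$. In particular $X\le Y$ implies $\theta_Y\subseteq\theta_X$ on every graph. The construction is a form of the database chase (Maier, Mendelzon & Sagiv, 1979).

A *realization* of $H$ in a model is a map $f:H\to\Omega$ such that $f(p)$ and $f(q)$ agree on $v$ for every $v$-edge $pq$. It induces a map $\hat f:H^S\to\Omega$ by $\hat f(x)_v=f(x_v)_v$.

**Lemma 3** *If $x\,\theta_T\,y$, then $\hat f(x)$ and $\hat f(y)$ agree on $T$.*

**Proof.** Follow the recursion. The constant, joins and meets are immediate. A pair in $\pi_v$ is sent to two points that agree on the parents and the noise of $v$, hence on $v$. A pair in $\delta_v$ is sent to two points that agree on $v$, since $\hat f(\bar p)=f(p)$. ■

We represent terms by series-parallel graphs, as is customary for lattices of equivalence relations (see Haiman, 1985). A *block* is a graph with two non-adjacent terminals. A *chain* consists of copies of one block placed in series. For $k\ge1$ the *pattern* $P_k(T)$, with terminals $\alpha,\beta$, is defined as follows.

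- $P_k(0)$ consists of the two terminals.
- $P_k(v)$ is a chain of $k$ blocks, each a path of two $v$-edges.
- $P_k(X\vee Y)$ is $P_k(X)$ and $P_k(Y)$ in parallel.
- $P_k(X\wedge Y)$ is a chain of $k$ blocks, each consisting of $P_k(X)$ followed by $P_k(Y)$.

Thus every pattern is a parallel composition of chains. A vertex is *inside* a pattern or chain if it is not one of its two ends. For $l\ge k$, collapsing surplus blocks to points gives a homomorphism $P_l(T)\to P_k(T)$ that fixes the terminals.

**Lemma 4** *(a) In $P_k(T)$ we have $\bar\alpha\,\theta_T\,\bar\beta$.*

*(b) If two points $\omega,\omega'$ of a model agree on $T$, then for all large $k$ there is a realization of $P_k(T)$ with $\alpha\mapsto\omega$ and $\beta\mapsto\omega'$.*

**Proof.** Both parts follow by induction on $T$. In (b), for a node send every vertex except $\alpha$ to $\omega'$. For $X\wedge Y$, take a finite sequence from $\omega$ to $\omega'$ whose consecutive members agree alternately on $X$ and on $Y$. Pad it by repetitions to $2k$ steps and realize each step. ■

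**Definition 5** *The term $Z$* separates *$X$ from $Y$* at level *$k$ if some $w\in\{\alpha,\beta\}^S$ satisfies*

$$\bar\alpha\;\theta_{X\vee Z}\;w\;\theta_{Y\vee Z}\;\bar\beta\quad\text{in }P_k(Z).$$

Separation at one level implies separation at all lower levels. The exchange of noise coordinates in the next proof is close to the treatment of independence in factored sets by Garrabrant (2021).

**Theorem 6** *The following conditions are equivalent:*

1. *The statement $(X\perp Y\mid Z)$ is valid.*
2. *The term $Z$ separates $X$ from $Y$ at every level.*
3. *The statement holds in every model.*

**Proof.**

1. ⇒ 2. Put $l=(m+1)k$. In the canonical model on $P_l(Z)$ the points $\bar\alpha,\bar\beta$ agree on $Z$. Conditional independence gives a configuration $w$ that agrees with $\bar\alpha$ on $X\vee Z$ and with $\bar\beta$ on $Y\vee Z$.

Each parallel chain of $P_l(Z)$ has a segment of $k$ blocks with no head of $w$ inside. Collapse everything before that segment to $\alpha$ and everything after it to $\beta$, and reduce its blocks to level $k$. This homomorphism to $P_k(Z)$ sends $w$ into $\{\alpha,\beta\}^S$.

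2. ⇒ 3. There are finitely many choices of $w$, so one works at all levels. Let $\sigma(\omega,\omega')$ have coordinate $\omega_v$ where $w_v=\alpha$, and $\omega'_v$ elsewhere. If $\omega,\omega'$ agree on $Z$, Lemmas 3 and 4 show that $\sigma(\omega,\omega')$ agrees with $\omega$ on $X\vee Z$ and with $\omega'$ on $Y\vee Z$.

The map $(\omega,\omega')\mapsto(\sigma(\omega,\omega'),\sigma(\omega',\omega))$ is a measure-preserving involution of $\Omega\times\Omega$. The distribution of $(X,Y,Z)$ therefore satisfies

$$\Pr(a,b,c)\Pr(a',b',c)=\Pr(a,b',c)\Pr(a',b,c).$$

Summing over $a',b'$ gives conditional independence.

3. ⇒ 1. Every distribution over $G$ comes from a model. ■

**Corollary 7** *There is a model with countable sample space in which exactly the valid statements hold. Its variables generate the lattice $L(G)$.*

**Proof.** Apply the canonical construction to the countable disjoint union of all patterns, using any product distribution with full support. Valid statements hold by Theorem 6. If a statement holds in this model, the proof of 1. ⇒ 2. applies after all other patterns have been collapsed to the vertex $\alpha$ of $P_l(Z)$. ■

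## 4 Join-semidistributivity

A lattice is *join-semidistributive* if $A\vee B=A\vee C$ implies $A\vee B=A\vee(B\wedge C)$. Theorem 9 of LABN obtains this law from the following axiom.

**Strong Lattice Intersection**

> $(X\perp Y\mid Z\vee W)$ and $(X\perp Z\mid Y\vee W)$ imply $(X\perp Y\vee Z\mid (Y\wedge Z)\vee W)$.

That route is not available for $L(G)$. Taking $X=(Y\vee W)\wedge(Z\vee W)$ gives $X\le(Y\wedge Z)\vee W$. This is the distributive law, which fails in free lattices. Instead we use induction on terms, as in Jónsson's proof for free lattices, together with an inner induction on the number of heads.

Throughout this section assume $A\vee B=A\vee C$ in $L(G)$, and put

$$U=A\vee B,\qquad V=A\vee(B\wedge C).$$

Let $M$ be a graph with two distinct vertices $\alpha,\beta$. A *diagram* $\Delta$ over $M$ has finitely many *joints*, namely $\alpha,\beta$ and some vertices outside $M$. It also has finitely many *links*, each going from one joint to another and labelled by a term. The graph $\Delta_k$ consists of $M$, the joints, and a copy of $P_k(T)$ for each $T$-link. The diagram with just one $T$-link from $\alpha$ to $\beta$ is written $M(T)$.

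The *trace* of a configuration is obtained by replacing all heads outside $M$ by stars. A set $O$ of traces is *closed* if replacing a star by $\alpha$ or $\beta$ never leads out of $O$.

Fix a step relation $R$ and a closed set $O$. An *$O$-run* is a run whose traces all lie in $O$. For configurations whose heads are in $M$ or at joints, write

$$x\approx y\ \text{ in }\Delta$$

if $x$ and $y$ are joined by an $O$-run in $\Delta_k$ for every $k$.

**Lemma 8 (Rerouting)** *Let $\Delta,\Delta'$ be diagrams over $M$. Let $g$ fix $M$ pointwise and send joints of $\Delta$ to joints of $\Delta'$. Suppose that for each $T$-link of $\Delta$, with ends $p,q$, there is a walk from $g(p)$ to $g(q)$, possibly of length zero, in which the labels of the links between any two consecutive joints have join at least $T$. Then $x\approx y$ in $\Delta$ implies $gx\approx gy$ in $\Delta'$.*

**Proof.** Fix $k$, and let $Q$ be the subgraph of $\Delta'_k$ formed by its joints and links. For each $T$-link of $\Delta$, Lemma 4(a) shows that $\overline{g(p)}\,\theta_T\,\overline{g(q)}$ on $Q$. By Lemma 4(b), for large $l$ we can realize all links of $\Delta_l$ in the canonical model on $Q$ with these ends. Sending each $p\in M$ to $\bar p$, and each joint $p$ to $\overline{g(p)}$, completes a realization $f$ of $\Delta_l$ in the canonical model on $\Delta'_k$.

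Apply $\hat f$ to an $O$-run from $x$ to $y$. The ends become $gx$ and $gy$. Heads in $M$ stay fixed and the other heads go into $Q$, so the traces stay in $O$. By Lemma 3 the map preserves every $\theta_T$. It also preserves every $\varepsilon_v$, and hence every $\pi_v$.

It remains to treat $\delta_v$-steps when $R=\pi_v\cup\delta_v$. A step along an edge of $M$ is unchanged. A step along an edge of a link has an end whose trace consists entirely of stars. Then $O$ contains the trace of every configuration on $Q$. The image of the step lies in $\theta_v=R^*$ on $Q$, so it can be replaced by an $O$-run. ■

Call a relation defined on all graphs *robust* if, for every $M$ and all configurations $x,y$ on $M$, whenever it relates $x,y$ in all the graphs $M(U)_k$ it also relates them in all the graphs $M(V)_k$.

**Proposition 9** *Let $R$ be a robust step relation. For every $M$, every closed $O$ and all $x,y$ on $M$, if $x\approx y$ in $M(U)$ then $x\approx y$ in $M(V)$.*

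**Proof.** We use induction on the largest number $j$ of stars in a member of $O$, for all $M$ and $O$ at once.

If $j=0$, runs stay on $M$. There are finitely many such sequences without repetitions, so one is a run in $M(U)_k$ for infinitely many $k$, and by collapsing for all $k$. Robustness of $R$ transfers each step to $M(V)_k$.

Let $j\ge1$. Call $z\in O$ *full* if it has $j$ stars, and write $z[p]$ for the result of replacing all its stars by $p$.

**Splitting.** *Let $J$ be a $T$-link of a diagram $\Delta$, with ends $p,q$ and $T\le U$. If $x\approx y$ in $\Delta$, there is a sequence from $x$ to $y$ whose other members have the form $z[p]$ or $z[q]$ with $z$ full, and in which each consecutive pair is of one of two kinds:*

*(i) The pair satisfies $\approx$ when $J$ is relabelled by $V$.*

*(ii) The pair is $\{z[p],z[q]\}$, and $x\approx z[r]$ when $J$ is replaced by two $T$-links through a new joint $r$.*

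To prove this, reroute $J$ through three consecutive $T$-links $J_1,J_2,J_3$. Fix $k$ and take an $O$-run at level $k$. Mark its two ends, and mark every configuration that has $j$ heads inside a single $J_i$. Such a configuration has *type* $i$, and all its other heads are in $M$.

Between two consecutive marked configurations, choose an index $l$ that is the type of neither. Throughout this part of the run there are fewer than $j$ heads inside $J_l$. Collapse the other two links. This gives an $O$-run in $\Delta_k$ with fewer than $j$ heads inside $J$.

A marked configuration of type $i$ and trace $z$ becomes $z[p]$ if $i<l$, and $z[q]$ if $i>l$. So consecutive pieces fit together, except possibly at configurations of type 2. There we insert the pair $\{z[p],z[q]\}$. Collapsing $J_2$ in the initial part of the run shows that this pair satisfies (ii) at level $k$.

After repetitions are removed, there are only finitely many possible sequences and assignments of kinds. Both properties just obtained pass to lower levels by collapsing. Hence one sequence works for all $k$.

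Finally consider a pair joined, for every $k$, by an $O$-run with fewer than $j$ heads inside $J$. Fix $k$ and let $M'$ be $\Delta_k$ without the inside of $J$, with distinguished vertices $p,q$. Let $O'$ consist of the traces over $M'$ that have fewer than $j$ stars and whose trace over $M$ belongs to $O$. This set is closed. With respect to $O'$ the pair satisfies $\approx$ in $M'(T)$, since the other links can be collapsed from any higher level to level $k$. It therefore does so in $M'(U)$ by rerouting, and in $M'(V)$ by the induction hypothesis. This gives (i) and proves Splitting.

Call a full trace $z$ *good* if $z[\alpha]\approx z[\beta]$ in $M(V)$. Let $T_1,T_2,\dots$ be the sequence $U,B,C,B,C,\dots$. Let $\Delta^N$ be $M(V)$ together with a tail of joints $r_0=\alpha,r_1,\dots,r_N$, with a $T_i$-link from $r_{i-1}$ to $r_i$. Put

$$\mathcal Z_N=\{z\text{ full}: z[\alpha]\approx z[r_N]\text{ in }\Delta^N\}.$$

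Collapsing the last link gives $\mathcal Z_{N+1}\subseteq\mathcal Z_N$. These finite sets are therefore eventually constant.

**Step 1: a trace belonging to every $\mathcal Z_N$ is good.** Given $k$, take $N=2k+1$. At level $k$ the tail without its first link is a copy of $P_k(B\wedge C)$. Collapse the first link and map the rest onto the copy of $P_k(B\wedge C)$ in the $V$-link. This sends an $O$-run from $z[\alpha]$ to $z[r_N]$ to an $O$-run from $z[\alpha]$ to $z[\beta]$ in $M(V)_k$.

**Step 2: if all members of $\mathcal Z_{N+1}$ are good, so are all members of $\mathcal Z_N$.** Let $z\in\mathcal Z_N$. Let $J$ be the last link of $\Delta^{N+1}$, with ends $p=r_N$ and $q=r_{N+1}$. Form $\Gamma$ by adding an $A$-link parallel to $J$. Since

$$T_N\le U=A\vee T_{N+1},$$

we can reroute $\Delta^N$ into $\Gamma$ with $r_N$ sent either to $p$ or to $q$. Hence $z[p]\approx z[\alpha]\approx z[q]$ in $\Gamma$.

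Apply Splitting to $J$ and the pair $z[p],z[q]$. Let $g$ send $r_1,\dots,r_N$ to $\alpha$ and $q$ to $\beta$. We show that the image of each consecutive pair satisfies $\approx$ in $M(V)$. For kind (i) this follows by rerouting, because $A\le V$.

For a pair $\{z'[p],z'[q]\}$ of kind (ii), we have $z[p]\approx z'[r]$ in $\Gamma$ with $J$ subdivided. Fold this diagram into $\Delta^{N+1}$ by sending $q$ to $r_N$ and $r$ to $r_{N+1}$. This gives $z[r_N]\approx z'[r_{N+1}]$. Sending the whole tail to $\alpha$ then gives $z[\alpha]\approx z'[\alpha]$. Thus

$$z'[\alpha]\approx z[\alpha]\approx z[r_N]\approx z'[r_{N+1}]\quad\text{in }\Delta^{N+1}.$$

So $z'\in\mathcal Z_{N+1}$ and $z'$ is good, which is the required assertion for this pair. It follows that $z$ is good.

By Steps 1 and 2 and downward induction, all members of $\mathcal Z_1$ are good.

**Step 3: conclusion.** Suppose $x\approx y$ in $M(U)$, and apply Splitting to its only link. Pairs of kind (i) already satisfy $\approx$ in $M(V)$. For a pair $\{z[\alpha],z[\beta]\}$ of kind (ii), it suffices to show $z\in\mathcal Z_1$.

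We know that $x\approx z[r]$ in the diagram with $U$-links $\alpha r$ and $r\beta$. By rerouting, the same holds in the diagram with $U$-links $\alpha r$ and $\alpha\beta$. Apply Splitting to the link $\alpha\beta$ and the pair $z[r],x$. Every member of the resulting sequence other than $z[r]$ is a configuration on $M$. The first pair that leaves $z[r]$ is therefore of kind (i).

Hence $z[r]\approx x'$ in $\Delta^1$ for some $x'$ on $M$, where $r=r_1$. Sending $r$ to $\alpha$ gives $z[\alpha]\approx x'$. So $z\in\mathcal Z_1$. ■

**Theorem 10** *For every network $G$, the lattice $L(G)$ is join-semidistributive.*

**Proof.** The full relation, $\varepsilon_v$ and $\delta_v$ are robust, since on configurations on $M$ they do not depend on the link. Intersections of robust relations are robust. So is the union of two of our relations that are robust: one of them holds for infinitely many $k$, hence for all $k$. Proposition 9, with $O$ the set of all traces, handles transitive closures. Thus every $\theta_T$ is robust.

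Let $M$ consist of the two terminals. By Lemma 4(a), $\bar\alpha\,\theta_U\,\bar\beta$ in every $P_k(U)$, and therefore in every $P_k(V)$. Lemmas 3 and 4(b) give $U\le V$. The inequality $V\le U$ holds in any lattice. ■

Jónsson & Kiefer (1962) showed that in a join-semidistributive lattice, two equal finite joins $\bigvee_i a_i=\bigvee_j b_j$ both equal $\bigvee_{i,j}(a_i\wedge b_j)$. Hence the refinement law in Theorem 17 of LABN also holds for common parts.

**Corollary 11** *If $X\vee Y=X'\vee Y'$ in $L(G)$, then both sides equal*

$$(X\wedge X')\vee(X\wedge Y')\vee(Y\wedge X')\vee(Y\wedge Y').$$

## 5 A finite separation criterion

Theorem 6 involves infinitely many levels. We now show that one explicit level is enough.

A *chain in a graph* is a subgraph that is a chain and whose inside vertices meet no other edges. A relation has *reach $d$* if the following holds in every graph: whenever it relates $x$ and $y$, and a chain of at least $d$ blocks has no head of $x$ or $y$ inside, it still relates them after the chain is lengthened by any number of blocks.

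The induction in the next proof resembles the one used for the East model by Chung, Diaconis & Graham (2001).

**Lemma 12** *If a step relation $R$ has reach $d$, then $R^*$ has reach $5^md$.*

**Proof.** In this proof, traces are formed by starring the heads inside the chain under consideration. We prove the following claim by induction on $j$. The lemma is the case $j=m$, applied to a subchain of the right length.

*Let $I$ be a chain of $5^jd$ blocks with no head of $x$ or $y$ inside. Suppose a run joins $x$ to $y$ and never has more than $j$ heads inside $I$. After $I$ is lengthened by any number $N$ of blocks, there is a run from $x$ to $y$ that uses only traces of the given run.*

For $j=0$, every step survives because $R$ has reach $d$.

Let $j\ge1$, and divide $I$ from left to right into chains $J_1,\dots,J_5$ of equal length. Mark the ends of the run, and mark every configuration with $j$ heads inside a single $J_i$, calling $i$ its type. Such a configuration has no other heads inside $I$.

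For a configuration $u$ with a type, and $0\le s\le N$, let $u_s$ be the configuration on the lengthened graph in which these $j$ heads are $s$ blocks further from the left end of $I$. Put $x_s=x$ and $y_s=y$. Write $\sim$ for being joined, in the lengthened graph, by a run that uses only the permitted traces.

Between consecutive marked configurations, any $J_l$ whose index is the type of neither has fewer than $j$ heads inside throughout. By induction we can insert the $N$ blocks there. A marked configuration $u$ then becomes $u_0$ if its type is less than $l$, and $u_N$ if its type is greater.

Call the ends and the configurations of types 1 and 5 *outer*. Represent a configuration $e$ of type 1 by $e_0$, one of type 5 by $e_N$, and the ends by themselves. It suffices to join the representatives of consecutive outer configurations $e,e'$.

If neither has type 5, lengthen $J_5$ in every piece between them. If neither has type 1, lengthen $J_1$. By symmetry it remains to treat the case where $e$ has type 1 and $e'$ has type 5.

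If no marked configuration lies between them, lengthen $J_3$. Otherwise let $u$ and $u'$ be the first and last marked configurations strictly between them. Lengthening $J_5$, or alternatively $J_1$, gives

$$e_0\sim u_0\sim u'_0,\qquad u_N\sim u'_N\sim e'_N.$$

If $u$ has type greater than 2, lengthening $J_2$ gives $e_0\sim u_N$ and we are done. If $u'$ has type less than 4, lengthening $J_4$ gives $u'_0\sim e'_N$ and we are done.

So suppose $u$ has type 2 and $u'$ has type 4. The run between them has fewer than $j$ heads inside each of $J_1$ and $J_5$ throughout. Lengthening $J_1$ by the induction hypothesis introduces no new traces with respect to $J_1$, so the bound for $J_5$ is preserved. We may therefore lengthen both chains, by arbitrary amounts.

Adding $s$ blocks to $J_1$ and $N-s$ to $J_5$ gives $u_s\sim u'_s$. For $s<N$, add instead $s+1$ blocks to $J_1$ and $N-s$ to $J_5$, and then collapse one block of $J_3$. This changes no traces with respect to $I$ and gives $u_{s+1}\sim u'_s$. Hence

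$$u_0\sim u'_0\sim u_1\sim u'_1\sim\dots\sim u_N,$$

and $e_0\sim e'_N$. ■

Define the *height* of a term by

$$h(0)=0,\qquad h(v)=1+h(pa(v)),$$

$$h(X\vee Y)=\max\{h(X),h(Y)\},\qquad h(X\wedge Y)=1+\max\{h(X),h(Y)\}.$$

**Theorem 13** *Let $K=5^{\,m\,h(X\vee Y\vee Z)}$. The statement $(X\perp Y\mid Z)$ is valid if and only if $Z$ separates $X$ from $Y$ at level $K$. If it is not valid, it fails in the canonical model on $P_{(m+1)K}(Z)$.*

**Proof.** The full relation, $\varepsilon_v$ and $\delta_v$ have reach 1. For $\delta_v$ this holds because every edge of a chain has an end inside it. Unions and intersections of relations of reach $d$ have reach $d$. By Lemma 12, $\theta_T$ has reach $5^{mh(T)}$.

For $k>K$, the pattern $P_k(Z)$ is obtained from $P_K(Z)$ by lengthening chains of $K$ blocks one at a time, outermost first. No head of $\bar\alpha$, $w$ or $\bar\beta$ is inside any of them. So separation at level $K$ implies separation at every level, and Theorem 6 applies. The last assertion follows from the proof of 1. ⇒ 2. in that theorem. ■

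## 6 Complexity

**Theorem 14** *Given $G$ and terms $X,Y,Z$, deciding whether $(X\perp Y\mid Z)$ is valid is PSPACE-complete. Hardness holds already for statements $X\le Z$ with $Z$ a join of nodes, in networks consisting of random roots and children with at most three parents. The children may be all random or all deterministic.*

**Proof. Membership** The number $K$ has polynomially many digits. A vertex of $P_K(Z)$ can be named by a branch in the parse tree of $Z$, together with a block number for each chain entered and a position in the last block. Configurations therefore have names of polynomial length, and $\varepsilon_v$ and $\delta_v$ can be tested in polynomial space.

Evaluate each transitive closure by the midpoint recursion of Savitch (1970). This needs polynomial space in addition to that used for its step relation. The closures are nested to depth at most $h(X\vee Y\vee Z)$, so the total space is polynomial. Finally try all $w$ and apply Theorem 13.

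**Hardness** We reduce from the truth of a closed formula $Q_1t_1\cdots Q_nt_n\,\psi$ with $\psi$ in conjunctive normal form, which is PSPACE-complete (Stockmeyer & Meyer, 1973).

Take roots $a_0,\dots,a_{n+1}$. For every set $D$ of two or three indices take a child $c_D$ with parents $a_i$, $i\in D$. Let $Z$ be the join of all children. Let $H$ have vertices $\alpha,\beta$ and one $c_D$-edge between them for each $D$. By Lemma 3 and the canonical model on $H$,

$$X\le Z\quad\text{if and only if}\quad\bar\alpha\,\theta_X\,\bar\beta\text{ in }H.$$

Write $x_i$ for the head of $a_i$. To *flip* a head is to move it to the other vertex. Put

$$W_D=\bigvee_{i\notin D}a_i,\qquad F_D=(c_D\vee W_D)\wedge W_\emptyset .$$

The relations of these terms depend only on the heads of roots. The term $W_i$ allows head $i$ to flip freely. The relation $\theta_{c_D}$ is $\pi_{c_D}$ with the classes of $\bar\alpha$ and $\bar\beta$ merged. Hence $F_D$ allows the heads in $D$ to flip together exactly when they are at the same vertex.

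Let $\varphi$ be a condition on root heads other than $i$. Say that $T$ *flips $i$ when $\varphi$* if $\theta_T$ relates exactly those pairs whose root heads agree, or differ only at $i$ and satisfy $\varphi$. For a fixed $i$, joins of such terms express conjunction and meets express disjunction. For distinct $i,j,l$ put

$$E(i;j,l)=(F_{ijl}\wedge F_{jl})\vee W_i,\qquad N(i;j,l)=(F_{ij}\wedge E(j;i,l))\vee W_i.$$

Inspection of the eight positions of the three heads shows that $E(i;j,l)$ flips $i$ when $x_j=x_l$, and $N(i;j,l)$ flips $i$ when $x_j\ne x_l$.

Read $t_i$ as true when $x_i\ne x_0$, and put $\varphi_i=Q_it_i\cdots Q_nt_n\,\psi$. From the terms $E(n+1;i,0)$ and $N(n+1;i,0)$ we build a term $T_{n+1}$ that flips $n+1$ when $\varphi_{n+1}=\psi$.

Suppose $j=i+1$ and $T_j$ flips $j$ when $\varphi_j$. Put

$$T'=\begin{cases}T_j&\text{if }Q_i=\forall,\\ (T_j\wedge W_i)\vee W_j&\text{if }Q_i=\exists.\end{cases}$$

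In the second case $T'$ flips $j$ when $\exists t_i\,\varphi_j$. In both cases $\varphi_i$ holds exactly when $T'$ allows $j$ to flip at both positions of head $i$. Now put

$$T''=(T'\wedge N(i;j,0))\vee E(i;j,0),\qquad T_i=(T''\wedge W_j)\vee W_i.$$

To flip $i$ using $T'\wedge N(i;j,0)$, starting and ending with $x_j=x_0$, one must flip $j$, then $i$, then $j$ again. So $T''$ flips $i$ when $x_j=x_0$ and $\varphi_i$ hold. Consequently $T_i$ flips $i$ when $\varphi_i$.

Finally let $X=T_1\wedge a_1$. The relation $\theta_{a_1}$ allows all heads except head 1 to move freely. Hence $\bar\alpha\,\theta_X\,\bar\beta$ exactly when the formula is true. Each $T_{i+1}$ occurs once in $T_i$, so $X$ has polynomial size. ■

## 7 Discussion

Theorem 10 concerns the laws that the network imposes on all its distributions. A particular distribution may satisfy further equations. For independent fair bits $X,Y$ and $Z=X\oplus Y$, the three variables generate the five-element modular lattice that LABN interprets as a causal loop. This lattice is not join-semidistributive, so it is never a sublattice of $L(G)$, however deeply joins and common parts are nested.

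Two other concerns of LABN are covered by the results.

**Hidden variables** The observed nodes generate a sublattice of $L(G)$. It is again join-semidistributive, and Theorem 13 decides its independence statements.

**Control** The proof of 1. ⇒ 2. in Theorem 6 uses only that the value of $X$ at one outcome and the value of $Y$ at another can occur together, with the same value of $Z$, whenever the two outcomes agree on $Z$. A statement is therefore valid exactly when this qualitative property holds in every finite model. In this sense the laws of the network do not require probabilities for decisions.

We have not determined whether the super-graphoid axioms and Weak Lattice Intersection of LABN suffice to derive every valid statement. The arguments also do not cover continuous variables, and the counterexamples may need large state spaces.

## References

*A Lattice Approach to Bayesian Networks.* Manuscript, cited as LABN.

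Boege, T. 2025. On the Intersection and Composition properties of conditional independence. arXiv:2504.11978.

Chung, F., Diaconis, P., & Graham, R. 2001. Combinatorics for the East model. *Advances in Applied Mathematics*, 27, 192–206.

Cosmadakis, S. S., Kanellakis, P. C., & Spyratos, N. 1986. Partition semantics for relations. *Journal of Computer and System Sciences*, 33, 203–233.

Freese, R., Ježek, J., & Nation, J. B. 1995. *Free Lattices*. American Mathematical Society.

Gács, P., & Körner, J. 1973. Common information is far less than mutual information. *Problems of Control and Information Theory*, 2, 149–162.

Garrabrant, S. 2021. Temporal inference with finite factored sets. arXiv:2109.11513.

Geiger, D., Verma, T., & Pearl, J. 1990. Identifying independence in Bayesian networks. *Networks*, 20, 507–534.

Haiman, M. 1985. Proof theory for linear lattices. *Advances in Mathematics*, 58, 209–242.

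Harremoës, P. 2015. Lattices with non-Shannon inequalities. arXiv:1502.04336.

Jónsson, B. 1961. Sublattices of a free lattice. *Canadian Journal of Mathematics*, 13, 256–264.

Jónsson, B., & Kiefer, J. E. 1962. Finite sublattices of a free lattice. *Canadian Journal of Mathematics*, 14, 487–497.

Li, C. T. 2024. A pair of Bayesian network structures has undecidable conditional independencies. arXiv:2405.07107.

Maier, D., Mendelzon, A. O., & Sagiv, Y. 1979. Testing implications of data dependencies. *ACM Transactions on Database Systems*, 4, 455–469.

Pudlák, P., & Tůma, J. 1980. Every finite lattice can be embedded in a finite partition lattice. *Algebra Universalis*, 10, 74–95.

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4, 177–192.

Shannon, C. E. 1953. The lattice theory of information. *Transactions of the IRE Professional Group on Information Theory*, 1, 105–107.

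Stockmeyer, L. J., & Meyer, A. R. 1973. Word problems requiring exponential time. *Pages 1–9 of: Proceedings of the 5th ACM Symposium on Theory of Computing*.

Whitman, P. M. 1941. Free lattices. *Annals of Mathematics*, 42, 325–330.
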